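\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf\em #1:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\nul}{nul}

\title{Optimal Worst-Case Alphabet Sizes of Auxiliary Variables in Canonical Inner Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana's bound on auxiliary alphabet sizes at extreme points of the canonical inner bound is extended to all points. Consider finite-alphabet sources, $M$ encoders, $L$ distortion constraints and $\nu\le M+L$ time-sharing slots. At each point, the lossy encoders can be ordered so that the $j$th needs at most $M+L-\max\{j,\nu\}$ letters more than its source has. If $L\ge1$ and at least two encoders are lossy, then for almost every source, suitable joint distortion measures make all these numbers necessary at once. With one lossy encoder, the worst-case excess is instead $\lfloor(M+L-1)/\nu\rfloor$. Both worst-case answers persist for $L=0$ if some encoder is lossless and side information is allowed. The proofs reweight auxiliary letters along a chain of tight rate constraints, and construct distortion measures that isolate prescribed test channels.
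\end{abstract}

\section{Introduction}

A single-letter description in source coding can be evaluated once its auxiliary variables are confined to finite alphabets. The canonical inner bound studied by Jana \cite{Jana} contains many such descriptions, among them those of Wyner, Ahlswede and K\"orner \cite{Wyner,AK}, Wyner and Ziv \cite{WZ}, and Berger and Tung \cite{Berger,Tung}. It involves $M$ encoders and $L$ distortion constraints, and attaches an auxiliary variable $Z_k$ with alphabet $\Zcal_k$ to each source $X_k$ with alphabet $\Xcal_k$. Jana showed that $|\Zcal_k|\le|\Xcal_k|$ suffices at its extreme points. The bound need not be convex, so this does not describe its other points unless a time-sharing variable is added. In this paper, we find the worst-case alphabet sizes needed for all points, for every size $\nu$ of the time-sharing variable, including $\nu=1$.

Estimates valid at all points usually come from the support lemma \cite{AK,WZ,EK}. It gives $|\Xcal_k|+1$ for the Wyner--Ziv problem. For the Berger--Tung region with $M=L=2$, the customary estimate is $|\Xcal_k|+4$ \cite{EK}, which is used with six time-sharing slots in \cite{CSX}. Applied to all rate constraints, the lemma gives an excess exponential in $M$. Working with corner points reduces this to a linear excess; compare the estimate $|\Xcal_k|+M$ for the single-helper problem recalled in \cite{Jana}. With enough time sharing, Jana's result, which builds on \cite{GE,GJE}, removes the excess altogether \cite{CW}. The closest results on necessity concern one auxiliary variable. For the information bottleneck, Benger, Asoodeh and Chen \cite{BAC} proved that the bound $|\Xcal|+1$ of Witsenhausen and Wyner \cite{WW} is tight when $|\Xcal|\ge3$, while Tang and Chen \cite{TC} proved that two letters suffice when $|\Xcal|=2$.

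We show that several encoders never need the largest excess together in the absence of time sharing. In a suitable order, the $j$th lossy encoder needs an excess of at most $M+L-\max\{j,\nu\}$, for $1\le\nu\le M+L$. For $M=L=2$ and $\nu=1,2,3,4$, the excesses are thus $(3,2)$, $(2,2)$, $(1,1)$ and $(0,0)$. We also bound the excess by the local flatness of the region, which recovers Jana's result. Conversely, with at least two lossy encoders and $L\ge1$, all these excesses and all $\nu$ slots can be needed at a single point. This happens for almost every source, even for binary sources without side information. We also settle the cases of one lossy encoder and of $L=0$. Our lower bounds use specially constructed distortion measures that depend on all sources jointly or, when $L=0$, specially constructed side information and one lossless source. We make no claim of necessity for a prescribed measure such as Hamming distortion. The upper bound combines the known contra-polymatroid structure of the rate region (see \cite{CB}) with perturbations of the kind used by Gohari and Anantharam \cite{GA}. The lower bound starts from the known idea of fitting a distortion measure to a test channel \cite{GRV}.

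\section{Canonical Inner Bound}

Write $[m]=\{1,\dots,m\}$, and let $\one$ denote the all-ones vector. Sources $X=X_{[M]}$, side information $S$ and target $V$ have finite alphabets and joint distribution $p$. There are $L\ge0$ bounded nonnegative distortion measures $d_l(v,\hat v_l)$. Encoders $1,\dots,K$ are {\em lossy}, where $1\le K\le M$, and the others are {\em lossless}. Put
\[
n_k=|\Xcal_k|,\qquad N=M+L-1 .
\]
Logarithms are natural, and inequalities between vectors are componentwise.

\begin{definition}
A {\em scheme} consists of the following:
\begin{enumerate}
\item a finite variable $Q$, independent of $(X,S,V)$, whose values $\sigma$, called {\em slots}, have probabilities $\lambda_\sigma>0$;
\item finite auxiliary variables $Z=Z_{[M]}$, with $Z_i=X_i$ for $i>K$, and joint distribution
$\lambda_\sigma\,p(x,s,v)\prod_{k\le K}q_k^\sigma(z_k|x_k)$;
\item decoders $\psi_l$, with expected distortions $\bar D_l=\E\,d_l(V,\psi_l(Z,S,Q))$, $l\in[L]$.
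\end{enumerate}
The scheme {\em attains} $y=(R,D)\in\mathbb R^{M+L}$ if $\bar D\le D$ and
\begin{equation}\label{eq:rate}
I(X_I;Z_I|Z_{I^c},S,Q)\le R(I):=\sum_{i\in I}R_i\qquad\text{for all }I\subseteq[M].
\end{equation}
Denote by $\Acal_\nu^*$ the set of points attained with at most $\nu$ slots.
\end{definition}

Up to the numbering of encoders, $\Acal_1^*$ is the region of \cite{Jana}. Let $\Zcal_k^\sigma$ be the set of letters $z$ with $q_k^\sigma(z|\cdot)\ne0$. Labels can be reused across slots, so we set $|\Zcal_k|=\max_\sigma|\Zcal_k^\sigma|$. The {\em flat dimension} $\fd_\nu(y)$ is the largest dimension of a convex subset of $\Acal_\nu^*$ having $y$ in its relative interior. It is zero at extreme points.

\begin{theorem}\label{th:upper}
Let $1\le\nu\le M+L$, and let a scheme with at most $\nu$ slots attain $y$. Then $y$ is attained by a scheme with at most $\nu$ slots in which no $|\Zcal_k|$ has increased and, for some ordering $k_1,\dots,k_K$ of the lossy encoders,
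\begin{equation}\label{eq:main}
|\Zcal_{k_j}|\le|\Xcal_{k_j}|+\min\Big\{M+L-\max\{j,\nu\},\ \big(\fd_\nu(y)+1-\nu\big)^+\Big\},\qquad j\in[K].
\end{equation}
Moreover, $\Acal^*_{M+L}=\conv(\Acal_1^*)$.
\end{theorem}

The case $\nu=1$, $\fd_1(y)=0$ is the main result of \cite[Lemma 2.2]{Jana}.

\begin{theorem}\label{th:lower}
Let $1\le\nu\le M+L$, with $\nu=1$ if $K=1$. Fix source alphabet sizes $n_i\ge2$ and integers
\[
0\le e_k\le M+L-\max\{k,\nu\},\qquad k\in[K].
\]
Call a scheme with at most $\nu$ slots {\em deficient} if it has fewer than $\nu$ slots, or if $|\Zcal_k|<n_k+e_k$ for some $k\in[K]$.
\begin{enumerate}
\item[(a)] Let $L\ge1$, and fix any alphabet for $S$, possibly a singleton. For Lebesgue-almost every $p(x,s)$, there are distortion measures with $V=(X,S)$ and finite reconstruction alphabets, a point $y^*\in\Acal_\nu^*$, and $\delta>0$, such that no deficient scheme attains $y^*$, or even $y^*+\delta\one$. If $e_2=\dots=e_K=0$, one can also arrange $\fd_\nu(y^*)=e_1+\nu-1$.
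\item[(b)] Let $L=0$ and $M>K$, and leave the finite alphabets of $X_M$ and $S$ unprescribed. Then for some source, some point of $\Acal_\nu^*$ is attained by no deficient scheme.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:single}
Let $K=1$ and $\nu\ge1$. Then $\Acal_\nu^*=\Acal_1^*$, and each of its points is attained with at most $\nu$ slots and
\[
|\Zcal_1|\le|\Xcal_1|+\lfloor (M+L-1)/\nu\rfloor .
\]
If $|\Xcal_1|\ge2$ and $M+L\ge2$, this size is necessary at some point of some problem (with side information allowed when $L=0$).
\end{theorem}

The remaining case $L=0$, $M=K$ is trivial, since constant auxiliaries attain every point.

The difficulty in both directions is that rates and distortions are affine in the letter weights of one encoder, but not in those of several encoders jointly. In Sec.~\ref{sec:geo} we describe the rate region and its response to a change of weights. In Sec.~\ref{sec:upper} we derive the upper bounds. In Sec.~\ref{sec:lower} we use the interaction between encoders to construct points at which no letter can be spared.

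\section{Geometry of the Rate Region}\label{sec:geo}

\subsection{Corner Points and Tight Sets}

For a given scheme and $A\subseteq[M]$, put
\[
g(A)=I(X;Z_A|S,Q)=H(Z_A|S,Q)-\sum_{i\in A}H(Z_i|X_i,Q).
\]
The second expression shows that $g$ is submodular, that is, $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$. Since $Z_I$ is generated from $(X_I,Q)$ alone, (\ref{eq:rate}) reads
\begin{equation}\label{eq:rateg}
R(I)\ge g([M])-g(I^c),\qquad I\subseteq[M].
\end{equation}
A vector $R$ is a {\em base} if $R(A)\le g(A)$ for all $A$, with equality for $A=[M]$. For a permutation $\pi$ of $[M]$, define $R^\pi$ by $R^\pi_{\pi(j)}=g(\pi([j]))-g(\pi([j-1]))$. We use the following standard result, which needs no nondegeneracy assumption.

\begin{lemma}[\cite{Edmonds,Fujishige}]\label{le:edmonds}
If $g$ is submodular and $g(\emptyset)=0$, the set of bases is the convex hull of the vectors $R^\pi$. A vector satisfies (\ref{eq:rateg}) if and only if it dominates a base.
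\end{lemma}

We call $(R^{\rm id},\bar D)$ the {\em corner point} of the scheme. A set $A$ is {\em tight} for a base $R$ if $R(A)=g(A)$.

\begin{lemma}\label{le:lattice}
The tight sets of a base form a family $\Tcal$ closed under union and intersection. Let $\emptyset=A_0\subset\dots\subset A_r=[M]$ be a maximal chain in $\Tcal$. If $\zeta(A\cup B)+\zeta(A\cap B)=\zeta(A)+\zeta(B)$ on $\Tcal$, and $\zeta$ vanishes on the chain, then $\zeta$ vanishes on $\Tcal$.
\end{lemma}

\begin{pf}
The function $g(A)-R(A)$ is nonnegative and submodular, which gives the first claim. For $B\in\Tcal$, maximality forces $A_{i-1}\cup(B\cap A_i)$ to be $A_{i-1}$ or $A_i$. The identity for the sets $A_{i-1}$ and $B\cap A_i$ therefore gives $\zeta(B\cap A_i)=\zeta(B\cap A_{i-1})$. Hence $\zeta(B)=\zeta(\emptyset)=0$.
\end{pf}

\subsection{Reweighting of Letters}

Consider a scheme with $\nu'$ slots and a lossy encoder $k$. Define
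\[
\nul_k=\sum_\sigma\big(|\Zcal_k^\sigma|-\operatorname{rank}q_k^\sigma\big),\qquad\text{so that}\qquad|\Zcal_k|\le n_k+\nul_k .
\]
Let $U_k$ be the space of real functions $u(\sigma,z)$, $z\in\Zcal_k^\sigma$, such that $\bar u(\sigma)=\sum_zu(\sigma,z)q_k^\sigma(z|x_k)$ does not depend on $x_k$, and $\sum_\sigma\lambda_\sigma\bar u(\sigma)=0$. Let $U_k^0$ be the subspace on which $\bar u=0$. Then
\begin{equation}\label{eq:dims}
\dim U_k^0=\nul_k,\qquad\dim U_k=\nul_k+\nu'-1 .
\end{equation}
Summing over $x_k$ shows that a combination of the entries of $u\in U_k$ with positive coefficients vanishes. So every nonzero $u\in U_k$ takes both signs.

For $u\in U_k$ with $u\ge-1$, {\em reweighting by $u$} replaces $\lambda_\sigma$ by $(1+\bar u(\sigma))\lambda_\sigma$, and $q_k^\sigma(z|x_k)$ by
\[
\frac{1+u(\sigma,z)}{1+\bar u(\sigma)}\,q_k^\sigma(z|x_k).
\]
Slots of probability zero are dropped. The other channels and the decoders are kept. If $\min u=-1$, a letter or a slot disappears. Otherwise the letters and slots are unchanged.

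\begin{lemma}\label{le:affine}
After reweighting, each $g(A)$ and each $\bar D_l$ is an affine function of $u$. If $u\in U_k^0$ and $k\notin A$, then $g(A)$ is unchanged.
\end{lemma}

\begin{pf}
The joint distribution is multiplied by $1+u(Q,Z_k)$, so $\bar D_l$ is affine. The distribution of $(X,Z_A,S,Q)$ is multiplied by $1+u(Q,Z_k)$ if $k\in A$, and by $1+\bar u(Q)$ otherwise. In both cases, the conditional distribution of $X$ given $(Z_A,S,Q)$ is unchanged. Now use $g(A)=H(X|S)-H(X|Z_A,S,Q)$.
\end{pf}

\section{Alphabet Sizes: Upper Bound}\label{sec:upper}

\subsection{Minimal Schemes}

Fix any $\nu\ge1$ and a scheme with at most $\nu$ slots that attains $y=(R,D)$. Among all such schemes in which no $|\Zcal_k|$ is larger than in the given one, call {\em minimal} those with the least value of the integer cost
\[
\sum_\sigma3^{|\Zcal_1^\sigma|+\dots+|\Zcal_K^\sigma|}.
\]
Reweighting a minimal scheme by $u$ with $\min u=-1$ lowers the cost, so the result cannot attain $y$.

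\begin{lemma}\label{le:min}
A minimal scheme either has exactly $\nu$ slots or has $\nul_k=0$ for all $k$. Further, $\dim U_k\le\fd_\nu(y)$ for all $k$.
\end{lemma}

\begin{pf}
Suppose there are fewer than $\nu$ slots, and $\sum_zu(z)q_k^\sigma(z|\cdot)=0$ for some $k$, $\sigma$ and $u\ne0$. Choose $\alpha,\alpha'>0$ with $\min(\alpha u)=\min(-\alpha'u)=-1$. Split slot $\sigma$ in the proportion $\alpha':\alpha$, and use the channels $(1+\alpha u)q_k^\sigma$ and $(1-\alpha'u)q_k^\sigma$ in the two parts. By Lemma \ref{le:affine}, applied to that slot, $g$ and $\bar D$ are unchanged. Each part has lost a letter, so the cost falls. This contradiction proves the first claim.

By Lemma \ref{le:edmonds}, $y\ge(\sum_\pi\gamma_\pi R^\pi,\bar D)$ for some probability vector $\gamma$. Keep $\gamma$ fixed, and let $\ell(u)$ be the change in the right side under reweighting by $u\in U_k$. The map $\ell$ is linear, and the reweighted scheme attains $y+\ell(u)$. A nonzero element of its kernel could be scaled to have minimum $-1$, contradicting minimality. So $\{y+\ell(u):u\ge-1\}$ is a convex subset of $\Acal_\nu^*$ of dimension $\dim U_k$, with $y$ in its relative interior.
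\end{pf}

\begin{lemma}\label{le:stair}
Some minimal scheme satisfies $\dim U_k\le N$ for all $k$, and $\nul_{k_j}\le M+L-j$ for some ordering $k_1,\dots,k_K$.
\end{lemma}

\begin{pf}
Choose a minimal scheme together with a base $R'\le R$ so that the number of tight sets is as large as possible. Take $\Tcal$ and $A_0,\dots,A_r$ as in Lemma \ref{le:lattice}. For $u\in U_k$, let $\dot g$ and $\dot D$ denote the changes in $g$ and $\bar D$, which are linear in $u$. We claim that $u=0$ whenever all entries but the last of the list
\begin{equation}\label{eq:list}
\dot g(A_1),\dots,\dot g(A_r),\ \dot D_1,\dots,\dot D_L
\end{equation}
vanish. (For $L=0$, the last entry is $\dot g(A_r)$.)

Suppose instead that $u\ne0$, and choose its sign so that the last entry is nonpositive. Pick $m\notin A_{r-1}$. Reweight by $\alpha u$, and add $\alpha\dot g([M])$ to $R'_m$ to obtain $R'(\alpha)$. The slack of a set $A$ becomes
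\[
g(A)-R'(A)+\alpha\zeta(A),\qquad\zeta(A)=\dot g(A)-\dot g([M])\,1\{m\in A\}.
\]
This slack is submodular for small $\alpha$ of either sign, and equals $\alpha\zeta$ on $\Tcal$. Thus both $\zeta$ and $-\zeta$ are submodular on $\Tcal$. Since $\zeta$ vanishes on the chain, Lemma \ref{le:lattice} shows that all sets in $\Tcal$ stay tight.

Increase $\alpha$ from zero until either $\min(\alpha u)=-1$ or a new set becomes tight. At that moment $R'(\alpha)\le R$ is still a base, and no distortion has increased, so $y$ is still attained. The first event contradicts minimality. If only the second occurs, the scheme is still minimal and has more tight sets, contradicting our choice. This proves the claim.

It follows that $\dim U_k\le r+L-1\le N$. If $k\in A_i\setminus A_{i-1}$, the first $i-1$ entries of (\ref{eq:list}) vanish on $U_k^0$ by Lemma \ref{le:affine}. Hence
\[
\nul_k\le r+L-i\le M+L-|A_i| .
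\]
List the lossy encoders in the order in which they enter the chain, breaking ties arbitrarily. If the $j$th enters with $A_i$, then $|A_i|\ge j$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:upper}]
Take the scheme of Lemma \ref{le:stair}. If every $\nul_k$ is zero, (\ref{eq:main}) holds. Otherwise there are exactly $\nu$ slots. Then (\ref{eq:dims}) and Lemmas \ref{le:min} and \ref{le:stair} give $\nul_k+\nu-1\le\min\{N,\fd_\nu(y)\}$ and $\nul_{k_j}\le M+L-j$, which imply (\ref{eq:main}).

The quantities $g$, $R^\pi$ and $\bar D$ are averages over slots. By Lemma \ref{le:edmonds}, $\bigcup_\nu\Acal_\nu^*=\conv(\Acal_1^*)$. Lemma \ref{le:stair} holds for every $\nu$, and by (\ref{eq:dims}) its scheme has at most $N+1$ slots. So this union equals $\Acal^*_{M+L}$.
\end{pf}

\subsection{One Lossy Encoder}

The next lemma is a Carath\'eodory-type statement for faces, of the kind given by Lawrence and Soltan \cite{LS}. We claim no novelty for it, and include a proof in Appendix \ref{app:faces}.

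\begin{lemma}\label{le:faces}
Each point of a polytope of dimension at most $N$ is a convex combination of at most $\nu$ points lying in faces of dimension at most $\lfloor N/\nu\rfloor$.
\end{lemma}

\begin{pf}[Proof of sufficiency in Theorem \ref{th:single}]
For $K=1$, taking $(Q,Z_1)$ as the auxiliary variable of a one-slot scheme preserves $g$ and $\bar D$. Thus $\Acal_\nu^*=\Acal_1^*$. By Lemma \ref{le:stair}, each point is attained by a single channel $q$ with $\nul_1\le N$. The polytope
\[
\Big\{w\ge0:\ \sum_zw(z)q(z|\cdot)=\one\Big\}
\]
has dimension $\nul_1$ and contains $w=\one$. A point in a face of dimension $a$ has at most $n_1+a$ nonzero entries. Write $\one=\sum_\sigma\lambda_\sigma w^\sigma$ as in Lemma \ref{le:faces}, and use the channel $w^\sigma(z)q(z|x_1)$ in slot $\sigma$. By Lemma \ref{le:affine}, $g$ and $\bar D$ are unchanged.
\end{pf}

\section{Alphabet Sizes: Lower Bound}\label{sec:lower}

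Until Sec.~\ref{sec:lossless}, assume $L\ge1$, $V=(X,S)$, $\Xcal_i=[n_i]$ with $n_i\ge2$, and $p(x,s)>0$ for all $(x,s)$. We allow distortion measures to take negative values, since adding a constant to them only translates the region.

\subsection{Change of Variables}

As in \cite{WW,Jana}, we regard a channel as a weighted set of points of a simplex. Let $\Delta_k$ be the probability simplex on $\Xcal_k$, and $\Delta=\prod_{k\le K}\Delta_k$. Write $q_k(z|\cdot)=w_k(z)t_{k,z}$ with $w_k(z)>0$ and $t_{k,z}\in\Delta_k$. Let $\mu_k$ be the measure placing mass $w_k(z)$ at $t_{k,z}$ for each $z$. The measures so obtained are exactly the finitely supported ones with
\begin{equation}\label{eq:bary}
\int t_k\,d\mu_k=\one .
\end{equation}
Each has total mass $n_k$. A channel has at least as many letters as its measure has atoms.

A slot is described by $\mu=\mu_1\otimes\dots\otimes\mu_K$. For $t\in\Delta$ and $m\in[M]$, put $t^{(m)}(x)=\prod_{k\le\min\{m,K\}}t_k(x_k)$ and $t(x)=t^{(M)}(x)$. Within the slot, a tuple $z$ of lossy letters has weight $w(z)=\prod_kw_k(z_k)$ and location $t_z=(t_{k,z_k})_k$. The probability of $(x,s,z)$ is $w(z)p(x,s)t_z(x)$. For $m\in[M]$, define
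\begin{equation}\label{eq:G}
\iota_m(t;x,s)=\log\frac{t^{(m)}(x)}{\sum_{x'}p(x'|s)t^{(m)}(x')},\qquad
G_m(t)=\sum_{x,s}p(x,s)t(x)\iota_m(t;x,s).
\end{equation}
Here $x'$ runs over the tuples with $x'_i=x_i$ for $K<i\le m$, and terms with $t(x)=0$ are omitted. Since $\log t(x)\le\iota_m\le-\log p(x|s)$, the function $G_m$ is continuous on $\Delta$. It is analytic in $(p,t)$ for interior $t$. Complete the list with
\[
G_{M+l}(t)=\sum_{k\le K}t_k(1)^{l+1},\qquad1\le l<L,
\]
and set
\[
\Phi(\mu)=\int(G_1,\dots,G_N)\,d\mu,\qquad\bar\Phi=\sum_\sigma\lambda_\sigma\Phi(\mu^\sigma).
\]
By Bayes' rule, $\iota_m$ is the information density of $X$ and $Z_{[m]}$ given $S$. Hence $\bar\Phi_m=g([m])$ for $m\le M$.

\subsection{Rate Components}

Let $\Ocal$ be the set of $K$-tuples of $n_k\times n_k$ channels with positive entries and diagonal entries above $1/2$. It is convex and relatively open. By diagonal dominance, the atoms of each such channel form a basis of $\mathbb R^{n_k}$. We denote a member of $\Ocal$ by its measure $\beta=\bigotimes_k\beta_k$.

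For small $|\alpha|$, let $\beta_k(\alpha)$ be the measure of the channel obtained by replacing the vectors $q_k(1|\cdot)$ and $q_k(2|\cdot)$ by
\begin{equation}\label{eq:slide}
q_k(1|\cdot)+\alpha q_k(2|\cdot)\qquad\text{and}\qquad(1-\alpha)q_k(2|\cdot).
\end{equation}
The first atom moves along the line through the first two, and the other atoms stay in place. Put $\chi_k(\alpha)=\Phi(\beta_k(\alpha),\beta_{-k})$, where the subscript $-k$ denotes the remaining factors.

\begin{lemma}\label{le:rank}
For almost every $p$ there is $\beta\in\Ocal$ such that, for each $k\in[K]$, the derivatives $\chi_k^{(j)}(0)\in\mathbb R^N$, $1\le j\le M+L-k$, are linearly independent.
\end{lemma}

The proof is given in Appendix \ref{app:rank}.

\subsection{Distortion Components}

Let $T$ be a nonempty finite subset of the interior of $\Delta$, used as the reconstruction alphabet of all decoders. Call a scheme {\em matched} if, in every slot, every $t_z$ lies in $T$ and all decoders output $t_z$ whenever $Z_{[K]}=z$.

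\begin{lemma}\label{le:force}
There are $a_1,\dots,a_M>0$ and distortion measures $d_l(x,s,\tau)$, $\tau\in T$, with the following properties. If a scheme attains $(R,D)$, then
\begin{equation}\label{eq:plane}
\sum_ia_iR_i+\sum_lD_l\ge0 .
\end{equation}
Equality holds if and only if the scheme is matched and $(R,D)$ is its corner point. The corner point of a matched scheme is an injective linear function of $\bar\Phi$.
\end{lemma}

\begin{pf}
Let $c=(x_{K+1},\dots,x_M,s)$ range over its alphabet $\Ccal$. For $t\in\Delta$ and $\tau\in T$, put
\[
\Gamma_c(t,\tau)=\sum_{x_{[K]}}p(x,s)t(x)\big[\iota_M(t;x,s)-\iota_M(\tau;x,s)\big].
\]
Let $p_t(\cdot|c)$ be the distribution of $x_{[K]}$ proportional to $p(x,s)t(x)$. Then $\Gamma_c$ is the relative entropy of $p_t(\cdot|c)$ with respect to $p_\tau(\cdot|c)$, multiplied by $\sum_{x_{[K]}}p(x,s)t(x)\ge\min p$. One recovers $t$ from $p_t(\cdot|c)$ by dividing by $p$, normalizing and taking marginals, and this map is Lipschitz. Pinsker's inequality therefore gives $\Gamma_c(t,\tau)\ge2\kappa\|t-\tau\|^2$ for some $\kappa>0$.

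Let $F=\sum_{m<M}G_m$, and let $F_\tau$ be its affine tangent at $\tau$. As $F$ is bounded on $\Delta$ and smooth near $T$, the difference $|F(t)-F_\tau(t)|$ is at most a constant times $\|t-\tau\|^2$. Fix $0<\eta<1/M$ so small that
\begin{equation}\label{eq:quad}
\Gamma_c(t,\tau)-\frac{\eta}{|\Ccal|}\big(F(t)-F_\tau(t)\big)\ge\kappa\|t-\tau\|^2
\end{equation}
for all $c$, $t$ and $\tau$. Let $F_\tau[x]$ be the value of $F_\tau$ at the vertex of $\Delta$ indexed by $x_{[K]}$, so that $\sum_{x_{[K]}}t(x)F_\tau[x]=F_\tau(t)$. With a small $\eta'>0$, put $h_l=\eta'G_{M+l}$ for $l<L$, and $h_L=-\sum_{l<L}h_l$. Define
\[
a_i=1-(M-i)\eta,\qquad
d_l(x,s,\tau)=-\frac{\iota_M(\tau;x,s)}{L}+\frac{\eta F_\tau[x]/L+h_l(\tau)}{|\Ccal|\,p(x,s)} .
\]

Add the inequalities (\ref{eq:rateg}) for $I=\{m+1,\dots,M\}$, with weight $1-(M-1)\eta$ for $m=0$ and weight $\eta$ for $1\le m<M$. This gives
\begin{equation}\label{eq:omega}
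\sum_ia_iR_i\ge\omega:=\bar\Phi_M-\eta\sum_{m<M}\bar\Phi_m,
\end{equation}
with equality if and only if $R=R^{\rm id}$.

Next fix a slot $\sigma$ and a tuple $z$. Write $t=t_z$, and let $\tau_{lc}$ be the output of decoder $l$ on $(z,c,\sigma)$. By the definition of $d_l$, the contribution of $(\sigma,z)$ to $\omega+\sum_l\bar D_l$ is $\lambda_\sigma w(z)$ times
\begin{equation}\label{eq:contrib}
\frac1L\sum_{l,c}\Big[\Gamma_c(t,\tau_{lc})-\frac\eta{|\Ccal|}\big(F(t)-F_{\tau_{lc}}(t)\big)\Big]+\frac1{|\Ccal|}\sum_{l,c}h_l(\tau_{lc}).
\end{equation}
If all $\tau_{lc}$ equal one point $\tau$, the second sum vanishes. By (\ref{eq:quad}), the expression is then nonnegative, and it is zero exactly when $t=\tau$. If the $\tau_{lc}$ are not all equal, the first term is at least $\kappa\rho^2/(2L)$, where $\rho$ is the least distance between distinct points of $T$. For small enough $\eta'$, the expression (\ref{eq:contrib}) is then positive. Together with (\ref{eq:omega}) and $D\ge\bar D$, this proves (\ref{eq:plane}) and its equality condition.

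Finally, a matched scheme has $R^{\rm id}([m])=\bar\Phi_m$ for $m\le M$, $\bar D_l=-\omega/L+\eta'\bar\Phi_{M+l}$ for $l<L$, and $\sum_l\bar D_l=-\omega$. These relations define an injective linear map of $\bar\Phi$.
\end{pf}

\subsection{Isolation of a Scheme}\label{sec:isolate}

Fix $\nu$ and $e_1,\dots,e_K$ as in Theorem \ref{th:lower}, and $(p,\beta)$ as in Lemma \ref{le:rank}. By that lemma with $k=1$, no hyperplane contains $\Phi(\Ocal)$. Since $\Phi$ is analytic on $\Ocal$, the preimage of each proper affine subspace has measure zero. So does the set of members of $\Ocal$ with a prescribed atom in some factor. As $e_k+\nu-1\le N$, we may put $\beta^1=\beta$ and choose $\beta^2,\dots,\beta^\nu\in\Ocal$ one after another so that, for every $k$, the supports of $\beta_k^1,\dots,\beta_k^\nu$ are disjoint and the vectors
\begin{equation}\label{eq:cols}
\chi_k^{(1)}(0),\dots,\chi_k^{(e_k)}(0),\quad\Phi(\beta^2)-\Phi(\beta),\dots,\Phi(\beta^\nu)-\Phi(\beta)
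\end{equation}
are linearly independent.

For small $\theta>0$, consider the simplex of measures
\[
P_k=\conv\{\beta_k(0),\beta_k(\theta),\dots,\beta_k(e_k\theta)\}.
\]
Let $\mu_k^*$ be the average of its vertices. The support $T_k$ of $\mu_k^*$ consists of $e_k+1$ positions of the moving atom and $n_k-1$ fixed atoms. Thus $|T_k|=n_k+e_k$.

Every measure on $T_k$ satisfying (\ref{eq:bary}) lies in $P_k$. To see this, subtract from it the combination $\sum_j\gamma_j\beta_k(j\theta)$, $\gamma_j\ge0$, that cancels its masses at the moving positions. The remainder is a signed measure on the fixed atoms, against which $t_k$ integrates to $(1-\sum_j\gamma_j)\one$. The fixed atoms and $\one$ are linearly independent. So $\sum_j\gamma_j=1$ and the remainder is zero.

Let $P$ be the set of products of members of $P_1,\dots,P_K$, and $\mu^*=\bigotimes_k\mu_k^*$. The {\em reference scheme} has $\nu$ equiprobable slots with measures $\mu^*,\beta^2,\dots,\beta^\nu$, one letter for each atom, and matched decoders. Let $T$ be the union of the supports of these $\nu$ measures, which we call {\em boxes}. Let $\Phi^*$ be the value of $\bar\Phi$ for this scheme.

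\begin{lemma}\label{le:isolate}
For small $\theta$ there is a function $\xi$ on $T$ with the following properties, where $\bar\xi=\sum_\sigma\lambda_\sigma\int\xi\,d\mu^\sigma$. The reference scheme has $\bar\xi=0$. Any matched scheme with at most $\nu$ slots, $\bar\Phi=\Phi^*$ and $\bar\xi\le0$ has exactly $\nu$ slots, one of which has measure $\mu^*$. If $e_2=\dots=e_K=0$, one can take $\xi=0$.
\end{lemma}

\begin{pf}
Give $P_k$ affine coordinates $u_k\in\mathbb R^{e_k}$ by
\[
\mu_k=\mu_k^*+\sum_{j=1}^{e_k}u_{kj}\,\theta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\beta_k(i\theta).
\]
Since $\Phi$ is linear in each factor,
\begin{equation}\label{eq:jac}
\Phi(\mu)=\Phi(\mu_k^*,\mu_{-k})+J_k(\mu_{-k})u_k
\end{equation}
for an $N\times e_k$ matrix $J_k$. Its $j$th column is a normalized finite difference. It is therefore an average of values of $\partial_{\alpha_k}^j\Phi(\bigotimes_i\beta_i(\alpha_i))$ over $0\le\alpha_i\le e_i\theta$. As $\theta\to0$, this column tends to $\chi_k^{(j)}(0)$, and $\Phi(\mu)$ tends to $\Phi(\beta)$, both uniformly in $\mu\in P$.

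Form the matrix with columns (\ref{eq:cols}), but with $\Phi(\mu^*)$ in place of $\Phi(\beta)$. For small $\theta$ it has full column rank, and its Moore--Penrose left inverse converges as $\theta\to0$. Let $\Pi_k$ consist of the first $e_k$ rows of that inverse. For small $\theta$, in operator norm and for all $\mu\in P$,
\begin{equation}\label{eq:Pi}
\|\Pi_kJ_k(\mu_{-k})-\mathrm{Id}\|\le\tfrac12,\qquad
\Pi_k\big(\Phi(\beta^\sigma)-\Phi(\mu^*)\big)=0\quad(\sigma\ge2).
\end{equation}
On $P$, define
\begin{equation}\label{eq:Xi}
\Xi(\mu)=-\sum_{k\le K}\Big\langle u_k,\ \Pi_k\big(\Phi(\mu_k^*,\mu_{-k})-\Phi(\mu^*)\big)\Big\rangle .
\end{equation}
This function is affine in each factor separately, so it is a sum of products of affine functions of the individual $\mu_k$. Each such affine function is an integral against $\mu_k$, because the total mass is fixed. Hence $\Xi(\mu)=\int\xi\,d\mu$ for some $\xi$ on the first box. Put $\xi=0$ on the other boxes. Clearly $\Xi(\mu^*)=0$, and $\Xi$ vanishes identically if $e_2=\dots=e_K=0$.

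Now take a scheme as in the statement. The support of each slot is a product set contained in $T$, and it lies in a single box. This is trivial for $\nu=1$. For $\nu\ge2$ we have $K\ge2$, and for small $\theta$ the boxes are disjoint in every coordinate, so mixing coordinates from two boxes gives a point outside $T$. A slot in the first box has its measure in $P$. A slot in box $\sigma\ge2$ has measure $\beta^\sigma$, by (\ref{eq:bary}) and linear independence of the atoms.

Let $\Lambda_\sigma$ be the total probability of the slots in box $\sigma$. From $\bar\Phi=\Phi^*$ we obtain
\[
\Big\|\sum_{\sigma=1}^\nu(\Lambda_\sigma-1/\nu)\Phi(\beta^\sigma)\Big\|\le2\max_{\mu\in P}\|\Phi(\mu)-\Phi(\beta)\| .
\]
The right side tends to zero with $\theta$, and the points $\Phi(\beta^\sigma)$ are affinely independent. So for small $\theta$, chosen independently of the scheme, all $\Lambda_\sigma$ are positive. Each box therefore holds exactly one slot. If $\mu$ is the measure in the first box, then
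\[
\Lambda_1\big(\Phi(\mu)-\Phi(\mu^*)\big)+\sum_{\sigma\ge2}(\Lambda_\sigma-1/\nu)\big(\Phi(\beta^\sigma)-\Phi(\mu^*)\big)=0 .
\]
By (\ref{eq:Pi}), $\Pi_k(\Phi(\mu)-\Phi(\mu^*))=0$ for all $k$. Substituting (\ref{eq:jac}) in (\ref{eq:Xi}) now gives
\[
\Xi(\mu)=\sum_k\big\langle u_k,\Pi_kJ_k(\mu_{-k})u_k\big\rangle\ge\tfrac12\sum_k\|u_k\|^2 .
\]
Since $\Lambda_1\Xi(\mu)=\bar\xi\le0$, we conclude that $\mu=\mu^*$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:lower}(a)]
Apply Lemma \ref{le:force} to $T$, and let $y^*=(R^*,D^*)$ be the corner point of the reference scheme. For $\varepsilon>0$, replace $d_L$ by $d_L+\varepsilon d'$, where
\[
d'(x,s,\tau)=\frac{\xi(\tau)}{|\Ccal|\,p(x,s)} .
\]
A matched scheme has $\E\,d'(X,S,\psi_L)=\bar\xi$. So $y^*$ remains the corner point of the reference scheme. Suppose any scheme attains $y^*$ in the modified problem. With $\bar D$ computed from the unmodified measures, Lemma \ref{le:force} gives
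\[
\sum_l\bar D_l\ge-\sum_ia_iR_i^*=\sum_lD_l^*\ge\sum_l\bar D_l+\varepsilon\,\E\,d'(X,S,\psi_L).
\]
Hence $\E\,d'(X,S,\psi_L)\le0$.

Suppose that deficient schemes attain $y^*$ along a sequence $\varepsilon\downarrow0$. Apply Theorem \ref{th:upper} to each, with its actual number of slots. This keeps it deficient and gives $|\Zcal_k|\le n_k+N$. Along a subsequence, the decoders are then fixed, and the slot probabilities and channels converge. The limit scheme is deficient, attains $y^*$ in the unmodified problem, and has $\E\,d'\le0$. By Lemma \ref{le:force}, it is matched and has $\bar\Phi=\Phi^*$. By Lemma \ref{le:isolate}, it has $\nu$ slots and $|\Zcal_k|\ge|T_k|=n_k+e_k$ for all $k$. This is a contradiction.

Thus, for some fixed $\varepsilon>0$, no deficient scheme attains $y^*$. The same compactness argument shows that the set of points attained by deficient schemes is closed, which gives $\delta$.

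If $e_2=\dots=e_K=0$, take $\xi=0$. A convex subset of $\Acal_\nu^*$ with $y^*$ in its relative interior must satisfy (\ref{eq:plane}) with equality. It therefore lies in a linear image of the convex hull of $\Phi(P)$ and $\Phi(\beta^2),\dots,\Phi(\beta^\nu)$. This hull is generated by $e_1+\nu$ points, so $\fd_\nu(y^*)\le e_1+\nu-1$. A minimal scheme for $y^*$ is not deficient, so (\ref{eq:dims}) and Lemma \ref{le:min} give the reverse inequality.
\end{pf}

\subsection{Removal of the Distortion Constraint}\label{sec:lossless}

The last step exchanges a distortion constraint for a lossless encoder. This leaves $M+L$ unchanged.

\begin{lemma}\label{le:reduce}
Consider a problem with $M-1$ encoders, no side information, target $X_{[M-1]}$, and one distortion measure with a finite reconstruction alphabet. Let $y^*$ be the corner point of a scheme, and let $\delta>0$. One can adjoin a finite lossless source $X_M$ and finite side information $S$ so that, in the resulting problem with $L=0$, the corner point $R'$ of the same slots and test channels has the following property. Any slots and test channels attaining $R'$ also attain $y^*+\delta\one$ in the original problem, with a suitable decoder.
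\end{lemma}

The proof is given in Appendix \ref{app:reduce}.

\begin{pf}[Proofs of Theorem \ref{th:lower}(b) and of necessity in Theorem \ref{th:single}]
For Theorem \ref{th:lower}(b), apply Lemma \ref{le:reduce} to the example of part (a) with $M-1$ encoders, one distortion measure and constant $S$.

For Theorem \ref{th:single}, first let $L\ge1$. Use the construction of Sec.~\ref{sec:isolate} with one slot, $e_1=N$ and $\xi=0$. Let a scheme with at most $\nu$ slots attain $y^*$. By Lemma \ref{le:force}, its measures lie in $P_1$. Since $K=1$, the map $\Phi$ is linear, and so $\Phi(\sum_\sigma\lambda_\sigma\mu^\sigma)=\Phi(\mu^*)$. By (\ref{eq:jac}) and (\ref{eq:Pi}), $\Phi$ is injective on $P_1$. Hence $\sum_\sigma\lambda_\sigma\mu^\sigma=\mu^*$, and each of the $N+1$ moving positions is used in some slot. Every slot also uses all $n_1-1$ fixed atoms. Some slot therefore has at least
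\[
n_1-1+\lceil(N+1)/\nu\rceil=n_1+\lfloor N/\nu\rfloor
\]
letters. By compactness, the same number is needed at $y^*+\delta\one$ for small $\delta$. Lemma \ref{le:reduce} then gives the case $L=0$.
\end{pf}

\appendix

\section{Proof of Lemma \ref{le:faces}}\label{app:faces}

Let $a,b\ge0$ be integers. We show that a point of a polytope of dimension at most $a+b+1$ is a convex combination of two points in faces of dimensions at most $a$ and $b$. Repeating this with $a=\lfloor N/\nu\rfloor$ proves the lemma, since $N\le\nu(a+1)-1$.

Let $C$ be the cone over the polytope, so $\dim C\le a+b+2$, and let $z\in C$ represent the point. Let $C_u$ be the linear span of the smallest face of $C$ containing $u$. We seek $v\in C\cap(z-C)$ with $\dim C_v\le a+1$ and $\dim C_{z-v}\le b+1$. If $\dim C_z\le a+1$, take $v=z$.

Otherwise, follow a path of edges from the vertex $0$ to the vertex $z$ of the polytope $C\cap(z-C)$. Some edge $[v,v']$ has $\dim C_v\le a+1<\dim C_{v'}$. At its midpoint $u$, the space $C_u\cap C_{z-u}$ is the direction of the edge, and so has dimension one. Since $C_u\supseteq C_{v'}$ and $C_{z-u}\supseteq C_{z-v}$, we obtain
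\[
\dim C_{z-v}\le\dim C_{z-u}\le\dim C+1-\dim C_u\le b+1 ,
\]
as required. \hfill$\Box$

\section{Proof of Lemma \ref{le:rank}}\label{app:rank}

We use two standard facts. The zero set of a nonzero real analytic function on a connected open set has measure zero. Linearly independent analytic functions on an interval have a Wronskian that is not identically zero.

Let $W_k(p,\beta)$ be the determinant formed by components $m=k,\dots,N$ of the $N+1-k$ vectors in the lemma. It is analytic on the connected set of positive $p$ and $\beta\in\Ocal$. It suffices to show that no $W_k$ vanishes identically. Indeed, $\prod_kW_k$ is then nonzero at some $(p_0,\beta)$, and hence at $(p,\beta)$ for almost every $p$.

Fix $k$. Let $X_1,\dots,X_k$ and $S$ be independent and uniform. Generate each $X_i$, $i>k$, independently from $X_k$ as follows. It equals $1$ with probability $2/3$ if $X_k=1$, and with probability $1/3$ otherwise, and its other letters are equally likely. Let $q_k$ have diagonal entries $2/3$ and equal off-diagonal entries. For now, let all other test channels be identities.

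Put $\phi_m(t_k)=\int G_m\,d\beta_{-k}$. On the line through the first two atoms of $\beta_k$, we have $t_k(1)=v$ and $t_k(2)=v_0-v$ for a constant $v_0>0$, and the other coordinates are constant. For $k\le m\le M$, (\ref{eq:G}) gives, up to an affine function,
\[
\phi_m=\frac1{n_k}\sum_{x_k}t_k(x_k)\log t_k(x_k)-\sum_b\ell_b\log\ell_b,\qquad
\ell_b=\sum_{x_k}p(x_k,b)t_k(x_k),
\]
where $b=(x_{k+1},\dots,x_m)$. Let $j(b)$ be the number of entries of $b$ equal to $1$, minus the number of other entries. Then $\ell_b=\kappa_b(1+(2^{j(b)}-1)v)$ with $\kappa_b>0$. Differentiating twice in $v$ gives
\[
\phi_m''=\frac1{n_k}\Big(\frac1v+\frac1{v_0-v}\Big)-\sum_b\frac{\kappa_b(2^{j(b)}-1)^2}{1+(2^{j(b)}-1)v} .
\]
For $k<m\le M$, this rational function has a pole at $-1/(2^{m-k}-1)$, which $\phi_k'',\dots,\phi_{m-1}''$ do not have. The function $\phi_k''$ has a pole at zero. For $1\le l<L$, $\phi_{M+l}''$ is a positive multiple of $v^{l-1}$. Hence $\phi_k'',\dots,\phi_N''$ are linearly independent on every interval.

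Suppose $\sum_{m=k}^Nc_m\chi_{k,m}(\alpha)$ is constant near zero, where $\chi_{k,m}$ denotes component $m$. Extend $\phi=\sum_mc_m\phi_m$ to positive vectors by homogeneity of degree one. By (\ref{eq:slide}),
\[
\phi\big(q_k(1|\cdot)+\alpha q_k(2|\cdot)\big)=\phi\big(q_k(1|\cdot)\big)+\alpha\,\phi\big(q_k(2|\cdot)\big).
\]
Thus $\phi$ is affine on a segment of our line, and all $c_m$ vanish. So $1,\chi_{k,k},\dots,\chi_{k,N}$ are linearly independent. This is witnessed by their values at finitely many points. By continuity of the $G_m$, it persists when the identity channels are replaced by nearby positive channels, which places $\beta$ in $\Ocal$.

The Wronskian of $\chi_{k,k}',\dots,\chi_{k,N}'$ is then nonzero at some small $\alpha_0$. Replacing $\beta_k$ by $\beta_k(\alpha_0)$ changes $\chi_k(\alpha)$ into $\chi_k(\alpha_0+(1-\alpha_0)\alpha)$. For this choice, $W_k\ne0$. \hfill$\Box$

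\section{Proof of Lemma \ref{le:reduce}}\label{app:reduce}

\begin{lemma}\label{le:dense}
Every continuous function of a probability vector $\pi$ on a finite set is a uniform limit of functions $c\,[H(\pi W^+)-H(\pi W^-)]+\ell(\pi)$, where $c>0$, $\ell$ is affine, and $W^\pm$ are channels with finite output alphabets.
\end{lemma}

\begin{pf}
Suppose a finite signed measure on the simplex annihilates all affine functions and all functions $H(\pi W)$. Take binary-output channels with $W(1|x)=\frac13+\alpha b(x)$ for an arbitrary vector $b$, and differentiate $j\ge2$ times at $\alpha=0$. The $j$th derivative of the binary entropy at $1/3$ is
\[
-(j-2)!\,\big[(-1)^j3^{j-1}+(3/2)^{j-1}\big]\ne0 .
\]
So the measure annihilates every power $\langle b,\pi\rangle^j$, hence every polynomial, and is zero. By the Hahn--Banach and Riesz theorems, the span of these functions is dense.

Now take an element $\sum_ic_iH(\pi W_i)+\ell(\pi)$ of the span, and $c>\sum_i|c_i|$. Let $W^+$ select an index $i$ having $c_i>0$ with probability $c_i/c$, and output $i$ together with the output of $W_i$. With the remaining probability, it outputs an erasure. Then $cH(\pi W^+)=\sum_{c_i>0}c_iH(\pi W_i)$ up to a constant. Define $W^-$ in the same way from the negative coefficients.
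\end{pf}

\begin{pf}[Proof of Lemma \ref{le:reduce}]
In this proof write $X=X_{[M-1]}$, $\tilde Z=(Z_{[M-1]},Q)$ and $y^*=(R^*,D^*)$. The least distortion obtainable from $\tilde Z$ is the mean of the continuous function $\min_\tau\sum_x\pi(x)d(x,\tau)$ at the posterior $\pi$ of $X$ given $\tilde Z$. Apply Lemma \ref{le:dense} to this function, and let $Y^\pm$ be outputs of $W^\pm$ on input $X$. The affine term has a constant mean $c'$. So, for all slots and test channels, the least distortion is within $\delta/4$ of
\begin{equation}\label{eq:Psi}
c\Psi+c',\qquad\Psi=H(Y^+|\tilde Z)-H(Y^-|\tilde Z).
\end{equation}

For $0<\gamma<1/2$, use an independent random choice to set
\[
(X_M,S)=\begin{cases}
(Y^+,\ +)&\text{with probability }\gamma,\\
(X,\ (-,Y^-))&\text{with probability }\gamma,\\
(0,\ 0)&\text{with probability }1-2\gamma .
\end{cases}
\]
Then $h_\gamma:=H(X_M,S)\to0$ as $\gamma\to0$. Let $f(I)$ be the left side of (\ref{eq:rate}) in the new problem. Conditioning on a variable changes a mutual information by at most the entropy of that variable. Thus, for $I\subseteq[M-1]$, $f(I)$ is within $h_\gamma$ of its original value. Likewise $|R_i'-R_i^*|\le h_\gamma$ for $i<M$. Any scheme attaining $R'$ therefore meets the original rate conditions at $R^*+2h_\gamma\one$.

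For the distortion, the chain rule gives
\begin{align*}
f(\{M\})&=\gamma\big[H(Y^+|\tilde Z)+H(X|\tilde Z,Y^-)\big]=\gamma\big[\Psi+H(X|\tilde Z)+H(Y^-|X)\big],\\
f([M])&=I(X;\tilde Z)-\gamma I(Y^-;\tilde Z)+f(\{M\}).
\end{align*}
Consequently,
\[
f([M])+(\gamma^{-1}-1)f(\{M\})=H(X)+H(Y^-|X)+\Psi-\gamma I(Y^-;\tilde Z).
\]
At $R'$, the given scheme meets the conditions for $[M]$ and $\{M\}$ with equality. For any other scheme attaining $R'$, the left side is no larger than for the given one. Hence $\Psi\le\Psi^*+\gamma H(X)$, where $\Psi^*$ belongs to the given scheme. By (\ref{eq:Psi}), its least distortion in the original problem is at most $D^*+\delta/2+c\gamma H(X)$. It remains to choose $\gamma$ so that $2h_\gamma\le\delta$ and $c\gamma H(X)\le\delta/2$.
\end{pf}

\end{document}
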